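\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{theoremintro}{Theorem}
\renewcommand{\thetheoremintro}{\Alph{theoremintro}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\setX}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bone}{\mathcal{B}_1(\mathsf{E})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\Kol}{\mathrm{K}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\vol}{vol}

\title{Sharp perturbation bounds for Feynman--Kac models\\ and partially observed filters}
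\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much local errors of size $\Delta$, made at every step of a Feynman--Kac recursion, can accumulate over time. Del Moral and Gerber recently bounded the global error by $C\Delta\log(1+\Delta^{-1})$, in total variation and in the Kolmogorov norm. They asked whether the logarithm is needed, and whether such bounds hold for filters whose observations have lower dimension than the state. We prove the optimal bound $C\Delta$ under weaker assumptions than theirs. In total variation, our assumption is also necessary, as long as the mean potentials stay bounded away from zero. It covers nonlinear state-space models with observations of any dimension. For linear Gaussian models with observations compatible with the dynamics, we find the exact order of the worst global error. In total variation it is $\Delta$ if the system is reconstructible, and $1$ otherwise. In the Kolmogorov norm it is $\Delta\log^{\kappa/2}(e/\Delta)$, for an explicit integer $\kappa$, if a condition on sign patterns holds, and $1$ otherwise. For particle filters we obtain the optimal trajectory rate $\sqrt{\log(T)/N}$, without any smoothness assumption.
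\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Feynman--Kac models and objectives}

\subsubsection{General notation}

We work on a measurable space $(\setX,\mathcal E)$, and $\Bone$ is the set of measurable maps from $\setX$ to $[0,1]$. Integrals are written $\nu(f)$. A kernel $Q$ sends a function $f$ to $Q(f)$ and a measure $\nu$ to $\nu Q$. Each non-empty class $\F\subseteq\Bone$ defines a seminorm on finite signed measures,
\[
\|\nu\|_\F\coloneqq\sup_{f\in\F}|\nu(f)|.
\]
The class $\Bone$ gives the total variation norm $\|\cdot\|_\tv$. For $\setX\subseteq\R^d$, the indicators of the orthants $(-\infty,b]\cap\setX$, $b\in\setX$, give the Kolmogorov norm $\|\cdot\|_\Kol$.

\subsubsection{Feynman--Kac models and their approximations}

A model consists of potential functions $G_t\in\Bone$, Markov kernels $M_{t+1}$, $t\geq1$, and an initial law $\eta_1$. Put
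\[
Q_{t+1}(x,\dd x')\coloneqq G_t(x)M_{t+1}(x,\dd x'),\qquad Q_{s,t}\coloneqq Q_{s+1}\cdots Q_t,
\]
with $Q_{t,t}$ the identity. We always assume that $\eta_1Q_{1,t}(1)>0$ for all $t$. For a probability measure $\mu$ with $\mu(G_t)>0$, let $\Psi_t(\mu)(f)\coloneqq\mu(G_tf)/\mu(G_t)$ and $\Phi_{t+1}(\mu)\coloneqq\Psi_t(\mu)M_{t+1}$. The prediction and updated measures are given by $\eta_{t+1}\coloneqq\Phi_{t+1}(\eta_t)$ and $\widehat\eta_t\coloneqq\Psi_t(\eta_t)$.

An \emph{approximation} is any sequence of probability measures $\mu_t$ with $\mu_t(G_t)>0$. We write $\widehat\mu_t\coloneqq\Psi_t(\mu_t)$, $\bar\mu_1\coloneqq\eta_1$ and $\bar\mu_{t+1}\coloneqq\Phi_{t+1}(\mu_t)$. The local errors, their maximum and the global error are
\[
\xi_t\coloneqq\mu_t-\bar\mu_t,\qquad
\Delta_{T,\F}\coloneqq\max_{t\leq T}\|\xi_t\|_\F,\qquad
\Err_{t,\F}\coloneqq\|\mu_t-\eta_t\|_\F\vee\|\widehat\mu_t-\widehat\eta_t\|_\F .
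\]
The worst global error that local errors of size $\Delta\in(0,1]$ can produce is
\[
\omega_\F(\Delta)\coloneqq\sup\Big\{\sup_{t\geq1}\Err_{t,\F}:\ (\mu_t)\text{ is an approximation with }\sup_{t\geq1}\|\xi_t\|_\F\leq\Delta\Big\}.
\]

\subsubsection{Objectives of the article}

The main result of \citet[Theorem~A]{DG} is the estimate
\begin{equation}\label{eq:DG}
\max_{t\leq T}\Err_{t,\F}\leq C\,\Delta_{T,\F}\log\big(1+\Delta_{T,\F}^{-1}\big).
\end{equation}
They prove it in total variation under a local minorization condition (A1) and a non-vanishing condition (A2). In the Kolmogorov norm they also require two conditions, (A3) and (B1), on Hardy--Krause variations. They raise, among others, the following questions.
\begin{enumerate}[label=(\roman*)]
\item Can the logarithm be removed (their Remark~4.4 and Section~7.5)?
\item Do the bounds hold for state-space models whose observations have lower dimension than the state (their Section~8)?
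\item Can (B1) be relaxed (their Section~8)?
\end{enumerate}
We answer the first question positively. For the second, we give a sufficient condition for nonlinear models and a complete answer for linear Gaussian ones. For the third, we show that particle filters do not need (B1) at all.

\subsection{Filtering with state-space models}\label{sub:ssm}

Consider a signal $X_{t+1}=F_{t+1}(X_t)+V_{t+1}$ in $\R^d$, observed through $Y_t=H_t(X_t)+U_t$ in $\R^r$, with independent noises. For a fixed observation sequence $y_t$, the predictor and the filter are the measures $\eta_t$ and $\widehat\eta_t$ associated with
\begin{equation}\label{eq:ssm}
G_t(x)=\zeta^G_t\big(y_t-H_t(x)\big),\qquad
M_{t+1}(x,\dd x')=\zeta^M_{t+1}\big(x'-F_{t+1}(x)\big)\,\dd x'.
\end{equation}
Here $\zeta^G_t\colon\R^r\to(0,1]$ is proportional to the density of $U_t$, and $\zeta^M_{t+1}$ is the density of $V_{t+1}$. The model is \emph{linear} if $H_t(x)=Ax$ and $F_{t+1}(x)=Bx$ for two matrices $A$ and $B$.

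Let $\sgn(v)\in\{-1,0,1\}^d$ be the vector of signs of the coordinates of $v$. We call the pair $(A,B)$
\begin{itemize}
\item \emph{reconstructible} if no infinite sequence of non-zero vectors $v_t\in\ker A$ satisfies $v_{t+1}=Bv_t$ for all $t$;
\item \emph{sign-reconstructible} if no infinite sequence of non-zero vectors $v_t\in\ker A$ satisfies $\sgn(v_{t+1})=\sgn(Bv_t)$ for all $t$.
\end{itemize}
The first notion is classical \citep{Kailath}, and lies between observability and detectability. The second implies the first. It asks that a finite directed graph, whose vertices are the non-zero sign vectors, have no cycle.

\subsection{Main results}

The statements in this section are summaries, and each points to its precise version. Our basic assumption, (H), is a domination inequality for the kernels $Q_{t,t+m}$ over a fixed number $m$ of steps (Section~\ref{sub:cond}). Condition (A1) implies (H) with $m=2$.

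\begin{theoremintro}[Theorems~\ref{thm:main} and~\ref{thm:converse}]\label{thmA}
Under \textup{(H)}, there is a constant $C$ such that every approximation satisfies
\begin{equation}\label{eq:linear}
\max_{t\leq T}\Err_{t,\tv}\leq C\,\Delta_{T,\tv},\qquad T\geq1 .
\end{equation}
If \textup{(B1)} also holds, the same is true in the Kolmogorov norm. Conversely, if $\inf_t\eta_t(G_t)>0$, then \eqref{eq:linear} implies \textup{(H)}.
\end{theoremintro}

Thus \eqref{eq:DG} holds without the logarithm, and without (A2) and (A3). The resulting rate is optimal, since $\mu_1-\eta_1=\xi_1$.

\subsubsection{Partial observations}

In the next two results the noise densities satisfy mild positivity and tail conditions. As in \citet{DG}, the observations follow the dynamics up to bounded errors. No relation between $r$ and $d$ is imposed, and the signal may be unstable.

\begin{theoremintro}[Proposition~\ref{prop:ssm} and Theorem~\ref{thm:lin}]\label{thmB}
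The bound \eqref{eq:linear} holds for the model \eqref{eq:ssm} whenever a fixed number of past observations locates the current state up to a bounded error. For a linear model, $\Delta\leq\omega_\tv(\Delta)\leq C\Delta$ if $(A,B)$ is reconstructible. Otherwise $\omega_\tv(\Delta)=1$ for every $\Delta\in(0,1]$.
\end{theoremintro}

The Kolmogorov norm behaves differently.

\begin{theoremintro}[Theorems~\ref{thm:lin} and~\ref{thm:K}]\label{thmC}
Consider a linear Gaussian model. If $(A,B)$ is not sign-reconstructible, then $\omega_\Kol(\Delta)=1$ for every $\Delta\in(0,1]$. Otherwise
\[
c\,\Delta\log^{\kappa/2}(e/\Delta)\leq\omega_\Kol(\Delta)\leq C\,\Delta\log^{\kappa/2}(e/\Delta),
\]
where $\kappa$ is the integer defined in \eqref{eq:kappa}. One has $0\leq\kappa\leq\dim\ker A$, and $\kappa=\dim\ker A$ if $A$ has no zero column.
\end{theoremintro}

Table~\ref{tab} shows that every case occurs. In the Kolmogorov norm, \eqref{eq:DG} extends to a linear Gaussian model exactly when $(A,B)$ is sign-reconstructible and $\kappa\leq2$. The fifth line of the table is a stable and observable system for which no bound holds in that norm.

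\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
System & $\omega_\tv(\Delta)$ & $\omega_\Kol(\Delta)$\\
\midrule
$A$ of rank $d$, any $B$ & $\Delta$ & $\Delta$\\
$A=(1,0)$, $B=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ & $\Delta$ & $\Delta$\\
$A=(1,1)$, $B=\mathrm{diag}(1,-1)$ & $\Delta$ & $\Delta\log^{1/2}(e/\Delta)$\\
$k$ independent copies of the previous line & $\Delta$ & $\Delta\log^{k/2}(e/\Delta)$\\
$A=(1,-1)$, $B=\mathrm{diag}(1/2,1/3)$ & $\Delta$ & $1$\\
$A=(1,0)$, $B=\mathrm{diag}(1/2,1/2)$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Exact order of the worst global error in some linear Gaussian models.}\label{tab}
\end{table}

\subsubsection{Particle filters}

Sampling errors do not realize the worst cases of Theorem~\ref{thmC}.

\begin{theoremintro}[Theorem~\ref{thm:PF}]\label{thmD}
Assume \textup{(H)} only, with positive potentials and $\setX\subseteq\R^d$. With probability at least $1-q$, the particle filter with $N$ particles satisfies
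\[
\max_{t\leq T}\Err_{t,\Kol}\leq C\,\varepsilon_{N,T,q},\qquad\varepsilon_{N,T,q}\coloneqq\sqrt{\frac{1+\log(T/q)}{N}} .
\]
\end{theoremintro}

This removes a factor $\log(1+\varepsilon_{N,T,q}^{-1})$ from \citet[Theorem~D]{DG}, together with the assumptions (A2), (A3) and (B1). The logarithm in their comparison of two models also disappears (Theorem~\ref{thm:compare}).

\subsection{Related work and novelty}

Bounds that are linear in the local errors are classical for uniformly mixing kernels \citep{DMG,LGO,DM}. Beyond that setting, semigroup stability has been studied with Lyapunov functions \citep{Whiteley,DHJ,CV23} and with generalized Doeblin conditions \citep{CV18,BCG}. For time-homogeneous semigroups, \citet{BCGM} characterize exponential convergence, and \citet{Villemonais} derives quasi-compactness from domination. Condition (H) belongs to this family of criteria. Our stability proof borrows the comparison of total masses used in this literature, and the combination of two norms of \citet{HM}. The converse in Theorem~\ref{thmA} linearizes the recursion, as is done for Lipschitz shadowing by \citet{PT}, and then uses an argument of Perron--Datko type \citep{Datko}.

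The closest work is \citet{DG}, which extends a result of \citet{Gerber} on a scalar Gaussian model. More recently, \citet{DGJ} proved time-uniform $L^p$ bounds of order $N^{-1/2}$ for particle approximations of time-homogeneous models, under a drift condition on the Markov kernel. That result does not concern arbitrary local errors, and it neither contains Theorem~\ref{thmD} nor follows from it. Observability was linked to filter stability for unstable signals by \citet{vH}. There, only the initial law is perturbed.

Three points distinguish the present analysis.
\begin{enumerate}[label=(\roman*)]
\item \emph{Deterministic test functions.} The logarithm in \eqref{eq:DG} comes from taking the smaller of a forgetting bound and a Lipschitz bound. We use instead an exact expansion along the first-order operators of fluctuation theory \citep[Chapter~9]{DM}. Each local error is then tested against deterministic functions that decay exponentially.
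\item \emph{Confinement over several steps.} The super-level sets of $G_t$ need not satisfy any minorization. This is what allows $r<d$.
\item \emph{Matching lower bounds.} We construct approximations that attain the upper bounds. We know of no earlier occurrence of the sign criterion or of the exponent $\kappa$.
\end{enumerate}

\subsection{Organization of the article}

Section~\ref{sec:not} collects notation. Theorem~\ref{thmA} is proved in Section~\ref{sec:pert}, and Theorems~\ref{thmB} and~\ref{thmC} in Sections~\ref{sec:ssm} and~\ref{sec:K}. Sections~\ref{sec:compare} and~\ref{sec:PF} treat approximate models and particle filters, and can be read directly after Section~\ref{sec:pert}. Section~\ref{sec:concl} lists what remains open. The longer proofs are in Appendix~\ref{app}.

\section{Notation and definitions}\label{sec:not}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the model, but not on time, on $\Delta$ or on the approximation. For a signed kernel $S$ we put
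\[
\|S\|\coloneqq\sup_{\|f\|_\infty\leq1}\|S(f)\|_\infty=\sup_x|S(x,\cdot)|(\setX).
\]
We often use the inequality $|\nu(f)|\leq2\|\nu\|_\tv\|f\|_\infty$.

On $\R^d$, the Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\be_1,\dots,\be_d$ is the standard basis. For $u\subseteq[d]\coloneqq\{1,\dots,d\}$, the vector $x^u$ collects the coordinates in $u$, and $x^{-u}$ the others. We set $\R^u\coloneqq\mathrm{span}\{\be_i:i\in u\}$ and $\partial^u\coloneqq\prod_{i\in u}\partial_i$. A \emph{box} is a product of intervals. By inclusion--exclusion and monotone limits,
\begin{equation}\label{eq:box}
|\nu(\Pi)|\leq2^d\|\nu\|_\Kol\qquad\text{for every box }\Pi .
\end{equation}
For a smooth function $\varphi$ and $R\geq1$, let
\[
V_R(\varphi)\coloneqq\max_{u\subseteq[d]}\ \sup_{x^{-u}}\int_{[-R,R]^u}|\partial^u\varphi(x)|\,\dd x^u,
\]
where the term $u=\emptyset$ is $\|\varphi\|_\infty$. We need the following elementary form of the Koksma--Hlawka inequality.

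\begin{lemma}\label{lem:KH}
For every finite signed measure $\nu$ on $\R^d$ and every closed box $\Pi\subseteq[-R,R]^d$, we have $|\nu(\varphi\ind_\Pi)|\leq4^dV_R(\varphi)\|\nu\|_\Kol$.
\end{lemma}
\begin{proof}
Let $\Pi=[a,b]$. For $x\in\Pi$, the fundamental theorem of calculus in each coordinate gives
\[
\varphi(x)=\sum_{u\subseteq[d]}(-1)^{|u|}\int_{[a^u,b^u]}\ind\{x^u\leq z\}\,\partial^u\varphi(z,b^{-u})\,\dd z .
\]
Integrate over $\Pi$ with respect to $\nu$, and apply \eqref{eq:box}.
\end{proof}

\section{Perturbation analysis}\label{sec:pert}

\subsection{Conditions on the model}\label{sub:cond}

\begin{enumerate}[label=\textbf{(H)}]
\item There are sets $D_t\in\mathcal E$, an integer $m\geq1$ and constants $\theta\in(0,1)$ and $K\geq1$ with the following properties.
\begin{enumerate}[label=\textbf{\alph*.}]
\item We have $\eta_t(D_t)>0$ for $t\leq m$, and the numbers $p_t\coloneqq\inf_{y\in D_t}Q_{t,t+m}(y,D_{t+m})$ satisfy $p\coloneqq\inf_tp_t>0$.
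\item For all $t\geq1$, $x\in\setX$, $y\in D_t$ and $\Gamma\in\mathcal E$,
\[
Q_{t,t+m}(x,\Gamma)\leq\theta p_t+K\min\big\{Q_{t,t+m}(x,D_{t+m}),\,Q_{t,t+m}(y,\Gamma)\big\}.
\]
\end{enumerate}
\end{enumerate}
Part b says that, up to a remainder smaller than $p_t$, the mass surviving from any point charges $D_{t+m}$ and is dominated by the mass issued from $D_t$.

The second condition concerns the class $\F$ in which the local errors are measured.
\begin{enumerate}[label=\textbf{(B)}]
\item There is $Z\geq1$ such that, for all $t\geq1$ and every difference $\nu$ of two probability measures,
\[
\|\nu Q_{t+1}\|_\tv\vee\sup_{f\in\F}|\nu(G_tf)|\leq Z\|\nu\|_\F .
\]
\end{enumerate}
In total variation, (B) always holds with $Z=1$.

We now recall two conditions of \citet{DG}. Their condition (A1) asks for sets $D_t$, measures $\nu_{t+1}$, and constants $\underline q\in(0,1)$, $\tau>1$ and $\varrho\in(0,\underline q^2)$ with two properties. First, $Q_{t+1}(y,D_{t+1})\geq\underline q$ for $y\in D_t$. Second, with $C_t\coloneqq\{G_t\geq\varrho\}$,
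\[
\tau^{-1}\nu_{t+1}(\Gamma)\leq Q_{t+1}(x,\Gamma)\leq\tau\,\nu_{t+1}(\Gamma)\qquad\text{for }x\in C_t\text{ and measurable }\Gamma\subseteq C_{t+1}.
\]
Their theorems also assume $\eta_1(D_1)>0$, which we regard as part of (A1).

Their condition (B1) asks that $\setX\subseteq\R^d$ be a possibly unbounded hyper-rectangle, that $Q_{t+1}(x,\dd x')=q_{t+1}(x,x')\varsigma_{t+1}(\dd x')$ with $\varsigma_{t+1}$ $\sigma$-finite, and that
\[
Z_0\coloneqq\sup_t\int\mathcal V\big(q_{t+1}(\cdot,x')\big)\,\varsigma_{t+1}(\dd x')<\infty .
\]
Here $\mathcal V$ is the Hardy--Krause variation on $\setX$, and the measure $\varsigma_{t+1}$ is completed.

\begin{proposition}\label{prop:DG}
Condition \textup{(A1)} implies \textup{(H)}, with the same sets $D_t$, $m=2$, $\theta=\varrho/\underline q^2$ and $K=\tau^2/\underline q^2$. Condition \textup{(B1)} implies \textup{(B)} for the Kolmogorov norm.
\end{proposition}
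\begin{proof}
Under (A1) we have $p_t\geq\underline q^2$ and $\eta_2(D_2)\geq\underline q\,\eta_1(D_1)$. So part a holds, and $\varrho\leq\theta p_t$. Also $D_t\subseteq C_t$, since $G_t\geq\underline q$ on $D_t$.

If $x\notin C_t$, then $Q_{t,t+2}(x,\setX)\leq\varrho$. Now let $x\in C_t$ and $y\in D_t$. On $C_{t+1}$, the measures $Q_{t+1}(x,\cdot)$ and $Q_{t+1}(y,\cdot)$ agree up to a factor $\tau^2$. Splitting according to whether the intermediate state lies in $C_{t+1}$, we get
\[
Q_{t,t+2}(x,\Gamma)\leq\varrho+\tau^2Q_{t,t+2}(y,\Gamma).
\]
Moreover $Q_{t,t+2}(x,D_{t+2})\geq\underline q\,Q_{t+1}(x,D_{t+1})\geq\underline q^2/\tau^2=1/K$. This proves part b.

For the second claim we use the following facts from \citet[Propositions~3.4 and~3.7]{DG}. A difference $\nu$ of probability measures satisfies $|\nu(f)|\leq\mathcal V(f)\|\nu\|_\Kol$. The seminorm $\mathcal V$ of an integral is at most the integral of $\mathcal V$. Orthant indicators have variation at most one. Finally, $3\mathcal V(ff')\leq(3\mathcal V(f)+\|f\|_\infty)(3\mathcal V(f')+\|f'\|_\infty)$. It follows that $\mathcal V(Q_{t+1}(f))\leq Z_0$ for $f\in\Bone$. In particular $\mathcal V(G_t)\leq Z_0$, and (B) holds with $Z=4Z_0+2$.
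\end{proof}

\subsection{Stability of the linearized semigroup}

For $s\leq t$, define the signed kernel
\[
S_{s,t}(f)\coloneqq\frac{Q_{s,t}\big(f-\eta_t(f)\big)}{\eta_sQ_{s,t}(1)} .
\]
For $s\leq u\leq t$ we have $\eta_sQ_{s,t}(1)=\eta_sQ_{s,u}(1)\,\eta_uQ_{u,t}(1)$, and therefore
\begin{equation}\label{eq:semigroup}
\eta_sS_{s,t}=0,\qquad S_{s,t}=S_{s,u}S_{u,t}=\frac{Q_{s,u}S_{u,t}}{\eta_sQ_{s,u}(1)} .
\end{equation}

\begin{proposition}\label{prop:stab}
Under \textup{(H)}, there are constants $a,g,C_0>0$ and $\alpha\in(0,1)$ such that
\[
\eta_t(D_t)\geq a,\qquad\eta_t(G_t)\geq g,\qquad\|S_{s,t}\|\leq C_0\,\alpha^{2(t-s)}\qquad(1\leq s\leq t).
\]
They depend only on $m$, $\theta$, $K$ and on positive lower bounds for $p$ and $\min_{t\leq m}\eta_t(D_t)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

Whenever (H) holds, $a$, $g$, $C_0$ and $\alpha$ refer to these constants.

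\subsection{A general perturbation bound}

Let $e_t\coloneqq\mu_t-\eta_t$. By the definition of $S_{t,t+1}$ and by \eqref{eq:semigroup},
\[
\bar\mu_{t+1}(f)-\eta_{t+1}(f)=\frac{\mu_tQ_{t+1}(f-\eta_{t+1}(f))}{\mu_t(G_t)}=\frac{\eta_t(G_t)}{\mu_t(G_t)}\,e_tS_{t,t+1}(f).
\]
Iterating, and using $\xi_t(1)=0$, we obtain the exact expansion
\begin{equation}\label{eq:exp}
e_t(f)=\sum_{s=1}^t\Big(\prod_{s\leq i<t}\frac{\eta_i(G_i)}{\mu_i(G_i)}\Big)\,\xi_sS_{s,t}(f).
\end{equation}
For the updated measures, a direct computation gives
\begin{equation}\label{eq:upd}
\widehat\mu_t(f)-\widehat\eta_t(f)=\frac{e_t(G_tf)-\widehat\mu_t(f)\,e_t(G_t)}{\eta_t(G_t)} .
\end{equation}
Neither identity uses (H).

Under (H), call a time $t$ \emph{regular} if $|e_i(G_i)|\leq(1-\alpha)g$ for all $i<t$. In that case
\begin{equation}\label{eq:reg}
\mu_i(G_i)\geq\alpha\,\eta_i(G_i)\geq\alpha g\qquad(i<t),
\end{equation}
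so the product in \eqref{eq:exp} is at most $\alpha^{-(t-s)}$. For a class $\F\subseteq\Bone$, put
\[
\F_t\coloneqq\F\cup\{G_tf:f\in\F\}\cup\{G_t\}.
\]

\begin{lemma}\label{lem:transfer}
Assume \textup{(H)}, and let $\varepsilon\geq0$ and $T\geq1$. Suppose that, for every regular time $t\leq T$,
\begin{equation}\label{eq:hyp}
\|\xi_sS_{s,t}\|_{\F_t}\leq\varepsilon\,\alpha^{2(t-s)}\qquad(1\leq s\leq t).
\end{equation}
Then $\max_{t\leq T}\Err_{t,\F}\leq2\varepsilon/((1-\alpha)^2g)$. If $\varepsilon\leq(1-\alpha)^2g$, all times $t\leq T+1$ are regular.
\end{lemma}
\begin{proof}
Since $\Err_{t,\F}\leq1$, we may assume that $\varepsilon\leq(1-\alpha)^2g$. Time $1$ is regular. If $t\leq T$ is regular, then \eqref{eq:exp}, \eqref{eq:reg} and \eqref{eq:hyp} give
\[
\|e_t\|_{\F_t}\leq\varepsilon/(1-\alpha)\leq(1-\alpha)g .
\]
As $G_t\in\F_t$, time $t+1$ is regular. By induction the display holds for all $t\leq T$, and \eqref{eq:upd} completes the proof.
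\end{proof}

\subsection{Total variation and Kolmogorov norm estimates}

\begin{theorem}\label{thm:main}
Assume \textup{(H)}, and let $\F$ satisfy \textup{(B)}. There is a constant $C$, depending only on $g$, $C_0$, $\alpha$ and $Z$, such that for every approximation and every $T\geq1$,
\begin{equation}\label{eq:main}
\max_{t\leq T}\big(\Err_{t,\F}\vee\|\bar\mu_t-\eta_t\|_\tv\big)\leq C\,\Delta_{T,\F}.
\end{equation}
If $\Delta_{T,\F}\leq1/C$, then moreover
\begin{equation}\label{eq:memory}
\Err_{t,\F}\vee\|\bar\mu_t-\eta_t\|_\tv\leq C\sum_{s=1}^t\alpha^{t-s}\|\xi_s\|_\F\qquad(t\leq T).
\end{equation}
\end{theorem}
\begin{proof}
Let $s<t$ and $f\in\Bone$. By \eqref{eq:semigroup} with $u=s+1$, condition (B) and Proposition~\ref{prop:stab},
\[
|\xi_sS_{s,t}(f)|\leq\frac2g\,\|\xi_sQ_{s+1}\|_\tv\,\|S_{s+1,t}\|\leq C_1\alpha^{2(t-s)}\|\xi_s\|_\F ,
\]
where $C_1\coloneqq Z\max\{1,2C_0/(g\alpha^2)\}$. For $s=t$ and $f\in\F_t$, the same final bound follows directly from (B), because $\xi_tS_{t,t}=\xi_t$ and $G_t=Q_{t+1}(1)$. So \eqref{eq:hyp} holds with $\varepsilon=C_1\Delta_{T,\F}$.

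Suppose that $\varepsilon\leq(1-\alpha)^2g$. By Lemma~\ref{lem:transfer}, all times up to $T+1$ are regular. Insert the bounds above in \eqref{eq:exp} and \eqref{eq:upd}, and note that $\bar\mu_t-\eta_t$ is the sum \eqref{eq:exp} without its last term. This gives \eqref{eq:memory}, and hence \eqref{eq:main}. If $\varepsilon>(1-\alpha)^2g$, then \eqref{eq:main} holds because its left-hand side is at most one.
\end{proof}

\begin{remark}
Two refinements in \citet{DG} carry over.

\emph{Unbounded test functions.} Let $|fG_t|\leq1$, $t\leq T$ and $\Delta_{T,\F}\leq1/C$. Then $|\widehat\mu_t(f)|\leq1/(\alpha g)$ by \eqref{eq:reg}. Hence \eqref{eq:upd} and \eqref{eq:main} give $|\widehat\mu_t(f)-\widehat\eta_t(f)|\leq C'(|\xi_t(fG_t)|+\Delta_{T,\F})$.

\emph{Weighted local errors.} Let $\varpi$ be non-decreasing and positive on $(0,1]$. Let $\Delta'$ be the maximum over $t\leq T$ of $\|\xi_t\|_\F\,\varpi(\mu_{t-1}(D_{t-1}))$, where $\mu_0(D_0)$ means $\eta_1(D_1)$. Suppose that $|e_t(D_t)|\leq C\|e_t\|_\F$. This holds in total variation, and in the Kolmogorov norm if $\sup_t\mathcal V(\ind_{D_t})<\infty$. If $\mu_i(D_i)\geq a/2$ for all $i<t$, then $\Delta_{t,\F}\leq\Delta'/\varpi(a/2)$, and for small $\Delta'$ the bound \eqref{eq:main} gives $\mu_t(D_t)\geq a/2$. By induction, \eqref{eq:main} holds with $\Delta'$ in place of $\Delta_{T,\F}$ and with a constant depending on $\varpi$.
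\end{remark}

\subsection{Necessity of the condition}

\begin{theorem}\label{thm:converse}
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Condition \textup{(H)} holds.
\item We have $\inf_t\eta_t(G_t)>0$, and there is a constant $C$ such that $\|\mu_t-\eta_t\|_\tv\leq C\Delta_{t,\tv}$ for every approximation and every $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:stab} and Theorem~\ref{thm:main} show that (i) implies (ii). For the converse, see Appendix~\ref{app:converse}.
\end{proof}

\begin{remark}
The first requirement in (ii) is often automatic. Normalize the potentials so that $\sup G_t=1$, and suppose that points are measurable and $\eta_t$-null. Perturb the flow at time $t$ only, taking $\mu_t=(1-\varepsilon)\eta_t+\varepsilon\delta_x$. Then \eqref{eq:linear} gives $\widehat\mu_t(\{x\})\leq C\varepsilon$. Letting $\varepsilon\to0$ yields $G_t(x)\leq C\eta_t(G_t)$, so that $\eta_t(G_t)\geq1/C$. For such models, \eqref{eq:linear} is equivalent to (H).
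\end{remark}

\section{State-space models with partial observations}\label{sec:ssm}

\subsection{The assumptions}

We consider the model \eqref{eq:ssm} on $\setX=\R^d$, with $r$ and $d$ arbitrary.
\begin{enumerate}
\item[\textbf{(P)}] There are a constant $L$ and non-increasing functions $\underline\zeta,\bar\zeta\colon[0,\infty)\to(0,\infty)$, with $\bar\zeta$ vanishing at infinity, such that for all $t$, $u$, $v$ and $R$,
\[
\underline\zeta(|u|)\leq\zeta^G_t(u)\leq\bar\zeta(|u|),\qquad
\underline\zeta(|v|)\leq\zeta^M_{t+1}(v)\leq L,\qquad
\int_{|z|>R}\zeta^M_{t+1}(z)\,\dd z\leq\bar\zeta(R).
\]
\item[\textbf{(O)}] There is a sequence $x_t\in\R^d$ such that, for every $R\geq0$,
\[
\Xi(R)\coloneqq\sup_{t\geq1}\ \sup_{|x-x_t|\leq R}\big(|y_t-H_t(x)|+|x_{t+1}-F_{t+1}(x)|\big)<\infty .
\]
\item[\textbf{(R)}] There is an integer $k\geq1$ with the following property. For every $R$ there is $R'$ such that, for all $t$, any points $z_t,\dots,z_{t+k}$ with
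\[
|y_i-H_i(z_i)|\leq R\quad\text{and}\quad|z_{i+1}-F_{i+1}(z_i)|\leq R\qquad(t\leq i<t+k)
\]
satisfy $|z_{t+k}-x_{t+k}|\leq R'$.
\end{enumerate}
Condition (P) covers Gaussian and Student noises. For uniformly Lipschitz $H_t$ and $F_t$, condition (O) only asks that $y_t-H_t(x_t)$ and $x_{t+1}-F_{t+1}(x_t)$ be bounded.

\begin{proposition}\label{prop:ssm}
Conditions \textup{(P)}, \textup{(O)} and \textup{(R)} imply \textup{(H)}, for every initial law $\eta_1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ssm}.
\end{proof}

\subsection{Examples}\label{sub:examples}

\paragraph{Full observations.}
Suppose that the functions $H_t$ are uniformly bi-Lipschitz, as in \citet[Section~5]{DG}. Then $|y_t-H_t(z_t)|\leq R$ already bounds $|z_t-x_t|$, so (O) implies (R) with $k=1$.

\paragraph{Lipschitz systems.}
Let $H_t$ and $F_t$ be uniformly Lipschitz, and write $F_{t,i}\coloneqq F_i\circ\dots\circ F_{t+1}$. Suppose that, for some $k$ and all $t$, $x$ and $x'$,
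\begin{equation}\label{eq:obs}
|F_{t,t+k}(x)-F_{t,t+k}(x')|\leq C\sum_{t\leq i<t+k}\big|H_i(F_{t,i}(x))-H_i(F_{t,i}(x'))\big|.
\end{equation}
Then (O) implies (R). Indeed, over $k$ steps, $z_i$ stays within a bounded distance of $F_{t,i}(z_t)$, and $x_i$ within a bounded distance of $F_{t,i}(x_t)$. So the right-hand side of \eqref{eq:obs} is bounded at $(x,x')=(z_t,x_t)$.

\paragraph{A tracking model.}
In the helicopter model of \citet[Section~5.5.2]{DG}, the state $(w,\dot w)\in\R^2\times\R^2$ consists of two angles and their velocities. Only $w$ is observed, the first block of $F_{t+1}$ is $w+\dot w$, and the noises are Gaussian. Since $r<d$, those authors add artificial velocity observations before applying their theory.

The unmodified model satisfies (H) when the inputs and the observations are bounded. Indeed, the maps $F_t$ are then uniformly bounded on bounded sets, so (O) holds with $x_t=0$. In (R), two consecutive observations bound $w$ and $w+\dot w$, and hence $z_t$. So (R) holds with $k=2$.

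\subsection{Linear models}

For a pair $(A,B)$ and $n\geq1$, let $\mathsf N_n\coloneqq\bigcap_{0\leq i<n}\ker(AB^i)$. By the Cayley--Hamilton theorem, $\mathsf N_d$ is the largest $B$-invariant subspace of $\ker A$. The pair is reconstructible exactly when $B$ is nilpotent on this subspace, that is, when
\begin{equation}\label{eq:nil}
B^d\,\mathsf N_d=\{0\}.
\end{equation}

\begin{theorem}\label{thm:lin}
Consider a linear model satisfying \textup{(P)} and \textup{(O)}, and let $\Delta\in(0,1]$. Then $\omega_\tv(\Delta)\geq\Delta$ and $\omega_\Kol(\Delta)\geq\Delta$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $(A,B)$ is reconstructible, then \textup{(H)} holds and $\omega_\tv(\Delta)\leq C\Delta$;
\item if $(A,B)$ is not reconstructible, then $\omega_\tv(\Delta)=1$;
\item if $(A,B)$ is not sign-reconstructible, then $\omega_\Kol(\Delta)=1$.
\end{enumerate}
\end{theorem}
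\begin{proof}
For the first claim, take $\mu_1=(1-\Delta)\eta_1+\Delta\delta_x$, make no later error, and let $|x|\to\infty$.

\emph{Part (i).} By \eqref{eq:nil}, the map $x\mapsto B^dx$ factors through $x\mapsto(AB^ix)_{i<d}$. So \eqref{eq:obs} holds with $k=d$. Apply Proposition~\ref{prop:ssm} and Theorem~\ref{thm:main}.

\emph{Parts (ii) and (iii).} We move the mass slowly to a remote copy of the flow that the potentials cannot distinguish from the true one. Let $\Theta$ be uniform on $[n,2n]$, and let $\pi_v$ be the law of $e^\Theta v$.

Suppose that $\sgn(v)=\sgn(v')\neq0$, and put $\ell\coloneqq\max_{i:v_i\neq0}|\log(v_i/v_i')|$. Fix $b\in\R^d$ and a coordinate $i$. The sets $\{s\in\R:e^sv_i\leq b_i\}$ and $\{s\in\R:e^sv_i'\leq b_i\}$ are both empty, or both equal to $\R$, or half-lines with the same direction whose endpoints differ by at most $\ell$. Intersecting over $i$, we get
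\begin{equation}\label{eq:ray}
\|\pi_v-\pi_{v'}\|_\Kol\leq2\ell/n .
\end{equation}

Let $v_t\in\ker A$ be a sequence of non-zero vectors showing that the relevant property fails. Put $T\coloneqq\lceil2/\Delta\rceil$ and
\[
\mu_t\coloneqq\Big(1-\frac tT\Big)\eta_t+\frac tT\,\eta_t*\pi_{v_t}\qquad(t\leq T),
\]
and make no error after time $T$. For $v\in\ker A$, the measure $Q_{t+1}(x+v,\cdot)$ is the translate of $Q_{t+1}(x,\cdot)$ by $Bv$. Hence $(\eta_t*\pi_{v_t})Q_{t+1}=\eta_t(G_t)\,\eta_{t+1}*\pi_{Bv_t}$, and for $t<T$,
\[
\xi_{t+1}=\frac1T\big(\eta_{t+1}*\pi_{v_{t+1}}-\eta_{t+1}\big)+\frac tT\,\eta_{t+1}*\big(\pi_{v_{t+1}}-\pi_{Bv_t}\big).
\]
The first term, like $\xi_1$, has total variation norm at most $\Delta/2$. In case (ii) the second term is zero. In case (iii) its Kolmogorov norm is at most $\Delta/2$ for all $t<T$ once $n$ is large. This follows from \eqref{eq:ray}, since convolution with a probability measure does not increase that norm.

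Finally, $\mu_T=\eta_T*\pi_{v_T}$ with $v_T\neq0$. As $n\to\infty$, one marginal of $\mu_T$ escapes to $+\infty$ or $-\infty$. Therefore $\|\mu_T-\eta_T\|_\tv\geq\|\mu_T-\eta_T\|_\Kol\to1$.
\end{proof}

\section{Linear Gaussian models in the Kolmogorov norm}\label{sec:K}

\subsection{The model and the exponent}

In this section $\eta_1$ is a non-degenerate Gaussian law, condition (O) holds, and
\[
G_t(x)=\exp\Big(-\tfrac12\big|\Sigma_G^{-1/2}(y_t-Ax)\big|^2\Big),\qquad M_{t+1}(x,\cdot)=\mathcal N(Bx,\Sigma_M),
\]
with $\Sigma_G$ and $\Sigma_M$ positive definite. We also assume that $(A,B)$ is sign-reconstructible, since Theorem~\ref{thm:lin} settles the other case. In particular (H) and \eqref{eq:nil} hold.

For a subspace $W\subseteq\R^d$, let
\[
\mathrm{ob}(W)\coloneqq\dim W-\#\{i:\be_i\in W\}.
\]
This number measures how oblique $W$ is: it vanishes exactly for coordinate subspaces. For $1\leq n\leq d$, $j\in\{0,1\}$ and $I\subseteq[d]$, define
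\begin{equation}\label{eq:kappa}
W_{n,j,I}\coloneqq\{x\in\mathsf N_{n+j}:(B^nx)^I=0\},\qquad\kappa\coloneqq\max_{n,j,I}\mathrm{ob}(W_{n,j,I}).
\end{equation}
All these subspaces lie in $W_{1,0,\emptyset}=\ker A$. So $\kappa\leq\dim\ker A$, with equality if $A$ has no zero column.

\begin{theorem}\label{thm:K}
There are constants $c,C>0$ such that, for all $\Delta\in(0,1]$,
\[
c\,\Delta\,\ell_\Delta^{\kappa}\leq\omega_\Kol(\Delta)\leq C\,\Delta\,\ell_\Delta^{\kappa},\qquad\ell_\Delta\coloneqq\sqrt{\log(e/\Delta)} .
\]
\end{theorem}

The Kolmogorov norm is translation invariant, so in the proof we move the origin to $x_t$ at time $t$. After this change $y_t$ is bounded, and $M_{t+1}(x,\cdot)=\mathcal N(Bx+a_t,\Sigma_M)$ with $a_t$ bounded.

\subsection{Three lemmas}

The first lemma shows that small local errors cannot sustain mass far from the origin.

\begin{lemma}\label{lem:tail}
There is $C\geq1$ such that, if $\sup_t\|\xi_t\|_\Kol\leq\Delta$ with $\Delta\in(0,1]$ and $s$ is a regular time, then
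\[
(\mu_s+\bar\mu_s)\big(\{|x|_\infty>C\ell_\Delta\}\big)\leq C\Delta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

The other two lemmas concern the functions
\begin{equation}\label{eq:phi}
\varphi_{s,n,j,I,b}\coloneqq Q_{s,s+n}\big(G_{s+n}^{\,j}\,f_{I,b}\big),\qquad f_{I,b}(x)\coloneqq\ind\{x^I\leq b\},\quad b\in\R^I,
\end{equation}
with $(n,j,I)$ as in \eqref{eq:kappa}. For $I=\emptyset$ we take $f_{I,b}=1$.

\begin{lemma}\label{lem:var}
There is $C$ such that, for all $R\geq1$, every function $\varphi$ of the form \eqref{eq:phi} satisfies $V_R(\varphi)\leq CR^\kappa$. Moreover $V_R(Q_{s,s+d}(\psi))\leq CR^\kappa\|\psi\|_\infty$ for all $s$ and all bounded measurable $\psi$.
\end{lemma}

\begin{lemma}\label{lem:attain}
Suppose that $\kappa\geq1$. There are $c>0$ and a function $\varphi$ of the form \eqref{eq:phi}, with $s=1$, such that for all small $\Delta$ some probability measure $\mu_1$ satisfies
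\[
\|\mu_1-\eta_1\|_\Kol\leq\Delta\qquad\text{and}\qquad|\mu_1(\varphi)-\eta_1(\varphi)|\geq c\,\Delta\,\ell_\Delta^\kappa .
\]
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:var} and~\ref{lem:attain}]
See Appendix~\ref{app:gauss}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}}

\emph{Upper bound.} Let $\F$ be the class of orthant indicators, and suppose that $\sup_t\|\xi_t\|_\Kol\leq\Delta$. Let $t$ be regular, $s\leq t$ and $f\in\F_t$. Then $s$ is regular too. Take $R=C\ell_\Delta$ as in Lemma~\ref{lem:tail}. Using Lemma~\ref{lem:KH} inside $[-R,R]^d$ and Lemma~\ref{lem:tail} outside, we get
\begin{equation}\label{eq:loc}
|\xi_s(\varphi f_{I,b})|\leq C\Delta\,V_R(\varphi)
\end{equation}
for every bounded smooth $\varphi$ and all $(I,b)$. We claim that
\begin{equation}\label{eq:claim}
|\xi_sS_{s,t}(f)|\leq C\Delta R^\kappa\alpha^{2(t-s)} .
\end{equation}
This follows from \eqref{eq:loc} and Lemma~\ref{lem:var} in each of three cases.
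\begin{itemize}
\item If $s=t$, then $\xi_tS_{t,t}(f)=\xi_t(f)$. Here $f=\varphi f_{I,b}$, with $\varphi=1$ or $\varphi=G_t=Q_{t,t+1}(1)$.
\item If $1\leq t-s\leq d$, then $S_{s,t}(f)$ is a linear combination of $Q_{s,t}(f)$ and $Q_{s,t}(1)$ with coefficients bounded by $g^{-d}$. Both functions have the form \eqref{eq:phi}.
\item If $t-s>d$, then \eqref{eq:semigroup} gives $S_{s,t}(f)=Q_{s,s+d}(\psi)$ with $\|\psi\|_\infty\leq g^{-d}C_0\alpha^{2(t-s-d)}$.
\end{itemize}
By \eqref{eq:claim}, Lemma~\ref{lem:transfer} applies with $\varepsilon=C\Delta\ell_\Delta^\kappa$ for every $T$. This proves the upper bound.

\medskip\noindent
\emph{Lower bound.} Since $\omega_\Kol(\Delta)\geq\Delta$, we may assume that $\kappa\geq1$ and that $\Delta$ is small. Take $\varphi=\varphi_{1,n,j,I,b}$ and $\mu_1$ from Lemma~\ref{lem:attain}, and make no error after time $1$. Write $\omega\coloneqq\omega_\Kol(\Delta)$, so that $\Err_{t,\Kol}\leq\omega$ for all $t$.

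Fix a smooth, compactly supported, non-zero function $\chi\geq0$. From $\widehat\mu_t(\chi)\mu_t(G_t)=\mu_t(G_t\chi)$ and the same identity for $\eta_t$, we obtain
\[
\widehat\eta_t(\chi)\,e_t(G_t)=e_t(G_t\chi)-\mu_t(G_t)\big(\widehat\mu_t(\chi)-\widehat\eta_t(\chi)\big).
\]
As $\widehat\eta_t(\chi)>0$, Lemma~\ref{lem:KH} gives $|e_t(G_t)|\leq C\omega$ for the finitely many times $t\leq n+1$. Next,
\[
\mu_1(\varphi)=\Big(\prod_{t\leq n+j}\mu_t(G_t)\Big)\times
\begin{cases}\mu_{n+1}(f_{I,b})&\text{if }j=0,\\ \widehat\mu_{n+1}(f_{I,b})&\text{if }j=1,\end{cases}
\]
and likewise for $\eta_1(\varphi)$. All the factors lie in $[0,1]$. Corresponding factors differ by at most $C\omega$; for the last one, this is because $f_{I,b}$ is a monotone limit of orthant indicators. Hence $c\Delta\ell_\Delta^\kappa\leq|\mu_1(\varphi)-\eta_1(\varphi)|\leq C\omega$. \qed

\section{Approximate Feynman--Kac models}\label{sec:compare}

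Let $(G^\star_t,M^\star_{t+1})$ be a second model with the same initial law $\eta_1$, and mark all its objects with a star. Suppose that $G_t$ and $G^\star_t$ are positive, and put
\[
\Delta^\star\coloneqq\sup_{t\geq1}\sup_{x\in\setX}\|Q^\star_{t+1}(x,\cdot)-Q_{t+1}(x,\cdot)\|_\tv .
\]

\begin{theorem}\label{thm:compare}
If $(G_t,M_{t+1})$ satisfies \textup{(H)}, there is a constant $C$, depending only on $g$, $C_0$ and $\alpha$, such that
\[
\sup_{t\geq1}\big(\|\eta^\star_t-\eta_t\|_\tv\vee\|\widehat\eta^{\,\star}_t-\widehat\eta_t\|_\tv\big)\leq C\Delta^\star .
\]
\end{theorem}
\begin{proof}
Take $\mu_t=\eta^\star_t$, so that $\xi_1=0$. As in the proof of \citet[Theorem~6.1]{DG},
\[
\xi_{s+1}(f)=\frac{\mu_s(Q^\star_{s+1}-Q_{s+1})\big(f-\mu_{s+1}(f)\big)}{\mu_s(G_s)} .
\]
If $t$ is regular, \eqref{eq:reg} therefore gives $\|\xi_s\|_\tv\leq2\Delta^\star/(\alpha g)$ for $s\leq t$. So \eqref{eq:hyp} holds for $\F=\Bone$ with $\varepsilon=4C_0\Delta^\star/(\alpha g)$, and Lemma~\ref{lem:transfer} yields $\|e_t\|_\tv\leq C\Delta^\star$ for all $t$.

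For the updated measures, put $\nu(f)\coloneqq\eta^\star_t(G^\star_tf)-\eta_t(G_tf)$. Since $|G^\star_t-G_t|\leq\Delta^\star$, we have $\|\nu\|_\tv\leq\|e_t\|_\tv+\Delta^\star$. The result follows from the identity
\[
\widehat\eta^{\,\star}_t(f)-\widehat\eta_t(f)=\frac{\nu(f)-\widehat\eta^{\,\star}_t(f)\,\nu(1)}{\eta_t(G_t)}.\qedhere
\]
\end{proof}

By Proposition~\ref{prop:DG}, the logarithm can therefore be dropped from each line of \citet[Table~1]{DG}. That table covers linearized Kalman filters, Euler schemes and nudged models.

\section{Error bounds for particle filters}\label{sec:PF}

\subsection{The algorithms}

Suppose that the potentials are positive. We take $\mu_t=N^{-1}\sum_{i=1}^N\delta_{X^i_t}$, and we require that, given the earlier generations, the particles $X^1_t,\dots,X^N_t$ be independent with average conditional law $\bar\mu_t$. This is the setting of \citet[Section~7.4]{DG}. It includes multinomial, stratified and residual resampling.

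For $\F\subseteq\Bone$, let $\mathsf n(\F,u)$ be the supremum, over probability measures $\pi$, of the number of $L^2(\pi)$-balls of radius $u$ centred in $\F$ needed to cover $\F$. Put
\[
J(\F)\coloneqq\int_0^1\sqrt{1+\log\mathsf n(\F,u)}\,\dd u .
\]
This is finite for a single function, and for any Vapnik--Chervonenkis class of sets, such as the orthants \citep[Example~2.6.1 and Theorem~2.6.4]{VW}. The countable class of orthants with rational corners suffices to control the Kolmogorov norm.

\subsection{High-probability trajectory bounds}

\begin{theorem}\label{thm:PF}
Assume \textup{(H)}. There is a constant $C$, depending only on $g$, $C_0$ and $\alpha$, such that for every countable $\F\subseteq\Bone$, all $N,T\geq1$ and all $q\in(0,1]$, with probability at least $1-q$,
\[
\max_{t\leq T}\Err_{t,\F}\leq C\,\frac{J(\F)+\sqrt{\log(T/q)}}{\sqrt N} .
\]
\end{theorem}
\begin{proof}
Fix $s\leq t\leq T$ and let $S\coloneqq S_{s,t}/(C_0\alpha^{2(t-s)})$. This kernel is deterministic, and $\|S\|\leq1$. Given points $z_1,\dots,z_N$, choose a probability measure $\pi\geq N^{-1}\sum_i|S(z_i,\cdot)|$. By the Cauchy--Schwarz inequality,
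\[
\frac1N\sum_{i=1}^N|S(f-f')(z_i)|^2\leq\pi\big(|f-f'|^2\big).
\]
So the empirical $L^2$ covering numbers of $\{S(f):f\in\F_t\}$ are at most $\mathsf n(\F_t,u)\leq2\mathsf n(\F,u)+1$.

Condition on the generations before $s$, and let $Y\coloneqq\|\xi_sS\|_{\F_t}$. Symmetrization and Dudley's entropy bound \citep[Lemma~2.3.6 and Corollary~2.2.8]{VW} show that $Y$ has conditional mean at most $c_0J(\F)/\sqrt N$, with $c_0$ universal. Changing one particle changes $Y$ by at most $2/N$. The bounded differences inequality \citep{McD} then gives, for $z\geq0$,
\[
\mathbb P\Big(Y>\frac{c_0J(\F)+\sqrt{2z}}{\sqrt N}\Big)\leq e^{-z}.
\]
Take $z=2\log(T/q)$ and a union bound over the at most $T^2$ pairs $(s,t)$. With probability at least $1-q$, condition \eqref{eq:hyp} holds for all these pairs with $\varepsilon=C_0(c_0J(\F)+\sqrt{2z})/\sqrt N$. Lemma~\ref{lem:transfer} concludes the proof.
\end{proof}

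The order $\sqrt{\log(T)/N}$ cannot be improved. \citet[Section~7.5]{DG} observe that it is attained when $G_t=1$ and all generations are independent samples from one continuous law on $\R$. That model satisfies (H) with $D_t=\R$ and $m=1$.

\section{Concluding remarks}\label{sec:concl}

Three questions remain outside our results.

First, condition (O) typically fails on an infinite horizon when the data are drawn from a model with unbounded noise. The compatibility condition of \citet{DG} has the same limitation. Such data would call for a version of (H) with random constants.

Second, (R) is necessary for the linear bound in linear models, by Theorem~\ref{thm:lin}. For nonlinear models we have only proved that it is sufficient, and we have no analogue of the sign criterion.

Third, the power of the logarithm in Theorem~\ref{thm:K} reflects Gaussian tails. We have not determined $\omega_\Kol$ for heavy-tailed noises with $r<d$, and we have not considered Wasserstein distances.

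\appendix
\section{Proofs}\label{app}

\subsection{Proofs of the results in Section~\ref{sec:pert}}

\subsubsection{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

Put $L\coloneqq\max\{K/(1-\theta),1/p\}$, so that $L\geq1$ and $\theta L+K\leq L$. Applying part b of (H) to $\Gamma=\setX$, and to the super-level sets of a bounded function $f\geq0$, we get
\begin{align}
Q_{t,t+m}(1)&\leq\theta p_t+K\,Q_{t,t+m}(\ind_{D_{t+m}}),\label{eq:H1}\\
Q_{t,t+m}(f)(x)&\leq\theta p_t\|f\|_\infty+K\,Q_{t,t+m}(f)(y)\qquad(x\in\setX,\ y\in D_t).\label{eq:H2}
\end{align}

\emph{Step 1: the flow charges the sets $D_t$.}
Integrate \eqref{eq:H1} against $\eta_t$, and divide by $\eta_tQ_{t,t+m}(D_{t+m})\geq p_t\eta_t(D_t)$. This gives
\[
\frac1{\eta_{t+m}(D_{t+m})}\leq\frac\theta{\eta_t(D_t)}+K .
\]
By induction, $\eta_t(D_t)\geq a\coloneqq\min\{1/L,\eta_1(D_1),\dots,\eta_m(D_m)\}$. On $D_t$ we have $G_t\geq Q_{t,t+m}(1)\geq p$, so we may take $g\coloneqq pa$.

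\medskip\noindent
\emph{Step 2: comparison of masses.}
Fix the terminal time $t$. For $s\leq t$, let
\[
h_s\coloneqq Q_{s,t}(1),\qquad\bar h_s\coloneqq\sup_\setX h_s,\qquad\underline h_s\coloneqq\inf_{D_s}h_s .
\]
If $t-s<m$, then $h_s\geq Q_{s,s+m}(1)$, so that $\bar h_s\leq1\leq Lp\leq L\underline h_s$. If $t-s\geq m$, then $\underline h_s\geq p_s\underline h_{s+m}$, and \eqref{eq:H2} gives $\bar h_s\leq\theta p_s\bar h_{s+m}+K\underline h_s$. Backward induction, using $\theta L+K\leq L$, shows that $\underline h_s>0$ and $\bar h_s\leq L\underline h_s$ for all $s\leq t$. Since $\bar h_s$ is non-decreasing in $s$,
\begin{equation}\label{eq:harnack}
\underline h_u\leq\bar h_u\leq L\,\underline h_v\qquad(u\leq v\leq t).
\end{equation}

We next show that, for $u=s+jm\leq t$,
\begin{equation}\label{eq:return}
\underline h_u\,Q_{s,u}(1)\leq\theta^j\underline h_s+L\,\underline h_u\,Q_{s,u}(\ind_{D_u}).
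\end{equation}
This is clear for $j=0$. Assume it for $j$, and let $u+m\leq t$. Multiply \eqref{eq:return} by $\theta p_u\underline h_{u+m}/\underline h_u$, which is at most $\theta$. Since $p_uQ_{s,u}(\ind_{D_u})\leq Q_{s,u+m}(\ind_{D_{u+m}})$, we get
\[
\theta p_u\,\underline h_{u+m}Q_{s,u}(1)\leq\theta^{j+1}\underline h_s+\theta L\,\underline h_{u+m}Q_{s,u+m}(\ind_{D_{u+m}}).
\]
By \eqref{eq:H1}, $Q_{s,u+m}(1)\leq\theta p_uQ_{s,u}(1)+KQ_{s,u+m}(\ind_{D_{u+m}})$. Together, these two inequalities give \eqref{eq:return} for $j+1$.

\medskip\noindent
\emph{Step 3: contraction over one block.}
Let $\beta\coloneqq L^{-6}/2$, and fix $j$ with $3\theta^j\leq\beta/2$. Let $u\coloneqq s+jm$ and $v\coloneqq u+m$, and suppose that $v\leq t$. Take a finite signed measure $\nu=\nu^+-\nu^-$ with $\nu(h_s)=0$, and put $\nu'\coloneqq\nu Q_{s,v}$. Then $\nu'(h_v)=0$. Define
\[
\mathsf a\coloneqq|\nu|(h_s),\quad\mathsf b\coloneqq\underline h_s|\nu|(1),\qquad
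\mathsf a'\coloneqq|\nu'|(h_v),\quad\mathsf b'\coloneqq\underline h_v|\nu'|(1).
\]
Since $\underline h_vQ_{s,v}(\ind_{D_v})\leq h_s$, inequality \eqref{eq:return} at time $v$ gives
\begin{equation}\label{eq:b}
\mathsf b'\leq\theta^{j+1}\mathsf b+L\mathsf a .
\end{equation}
Let $w$ be the smaller of the two numbers $\nu^\pm Q_{s,u}(D_u)$. For both signs, $\mathsf a/2=\nu^\pm Q_{s,u}(h_u)\leq L\underline h_u\,\nu^\pm Q_{s,u}(1)$. Hence, by \eqref{eq:return},
\begin{equation}\label{eq:w}
\mathsf a/2\leq L\theta^j\mathsf b+L^2\underline h_uw .
\end{equation}
We claim that
\begin{equation}\label{eq:a}
\mathsf a'\leq\mathsf a-2L^{-3}\underline h_uw .
\end{equation}
This is clear if $w=0$. Otherwise, let $\pi_\pm$ be the normalized restriction of $\nu^\pm Q_{s,u}$ to $D_u$, and put $\lambda_\pm\coloneqq\pi_\pm Q_{u,v}$. By (H), $\lambda_+(D_v)\geq p_u$ and $\lambda_+(\Gamma)\leq\theta p_u+K\lambda_-(\Gamma)$ for all $\Gamma$. Take for $\Gamma$ the intersection of $D_v$ with a positive Hahn set of $\lambda_+-\lambda_-$. Then
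\[
(\lambda_+\wedge\lambda_-)(D_v)=\lambda_-(\Gamma)+\lambda_+(D_v\setminus\Gamma)\geq\frac{\lambda_+(D_v)-\theta p_u}K\geq\frac{(1-\theta)p}K\geq L^{-2}.
\]
Both measures $\nu^\pm Q_{s,v}$ dominate $w(\lambda_+\wedge\lambda_-)$, so $|\nu'|\leq|\nu|Q_{s,v}-2w(\lambda_+\wedge\lambda_-)$. Integrating $h_v$ gives $\mathsf a'\leq\mathsf a-2L^{-2}\underline h_vw$, and \eqref{eq:a} follows from \eqref{eq:harnack}.

By \eqref{eq:w} and \eqref{eq:a}, $\mathsf a'\leq(1-L^{-5})\mathsf a+2\theta^j\mathsf b$. Adding $\beta$ times \eqref{eq:b}, we obtain
\begin{equation}\label{eq:contr}
\mathsf a'+\beta\mathsf b'\leq\rho\,(\mathsf a+\beta\mathsf b),\qquad\rho\coloneqq1-L^{-5}/2 .
\end{equation}

\emph{Step 4: conclusion.}
Iterate \eqref{eq:contr} over $n\coloneqq\lfloor(t-s)/((j+1)m)\rfloor$ blocks, ending at a time $s'\leq t$. Then
\[
|\nu Q_{s,t}|(1)\leq|\nu Q_{s,s'}|(h_{s'})\leq\rho^n(\mathsf a+\beta\mathsf b)\leq2\rho^n\,\bar h_s|\nu|(1).
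\]
Apply this to $\nu\coloneqq\delta_x-h_s(x)\eta_s/\eta_s(h_s)$. This measure satisfies $\nu(h_s)=0$ and $\nu Q_{s,t}=\eta_s(h_s)S_{s,t}(x,\cdot)$. Since $\eta_s(h_s)\geq a\underline h_s\geq a\bar h_s/L$, we conclude that
\[
\|S_{s,t}\|\leq2(L/a)(1+L/a)\rho^n .
\]
This is the required bound, with $\alpha^{2(j+1)m}=\rho$. \qed

\subsubsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Assume (ii), with constant $C_*$, and let $g_*\coloneqq\inf_t\eta_t(G_t)$.

\medskip\noindent
\emph{Step 1: exponential decay of $S_{s,t}$.}
Fix $t$, points $z_1,\dots,z_t$ and $\varepsilon\in(0,1)$. Let $\mu_s\coloneqq(1-\varepsilon)\bar\mu_s+\varepsilon\delta_{z_s}$ for $s\leq t$, and make no later error. By induction, each $\mu_s$ dominates a positive multiple of $\eta_s$, so this is an approximation. We have $\|\xi_s\|_\tv\leq\varepsilon$. As $\varepsilon\to0$, we also have $\mu_s\to\eta_s$ and $\xi_s/\varepsilon\to\delta_{z_s}-\eta_s$ in total variation, for $s\leq t$. Dividing \eqref{eq:exp} by $\varepsilon$ and passing to the limit gives
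\[
\Big|\sum_{s\leq t}S_{s,t}(f)(z_s)\Big|\leq C_*\qquad(f\in\Bone).
\]
The points $z_s$ are arbitrary, so the oscillations of the functions $S_{s,t}(f)$, $s\leq t$, sum to at most $2C_*$. Each of these functions has $\eta_s$-mean zero, so its supremum norm is at most its oscillation. Hence, for every bounded $f$,
\[
\sum_{s\leq t}\|S_{s,t}(f)\|_\infty\leq4C_*\|f\|_\infty .
\]
In particular $\|S_{s,u}\|\leq4C_*$. By \eqref{eq:semigroup}, $\|S_{s,t}(f)\|_\infty\leq4C_*\|S_{u,t}(f)\|_\infty$ for $s\leq u\leq t$. Summing over $u$ gives $(t-s+1)\|S_{s,t}\|\leq16C_*^2$. So $\sup_s\|S_{s,s+n}\|\leq1/2$ for some $n$. By \eqref{eq:semigroup} again, $\|S_{s,t}\|$ decays exponentially in $t-s$, uniformly in $s$.

\medskip\noindent
\emph{Step 2: construction of the sets.}
Let $\psi_{s,t}\coloneqq Q_{s,t}(1)/\eta_sQ_{s,t}(1)$. Then $\psi_{s,s}=1$ and
\[
\psi_{s,t+1}-\psi_{s,t}=S_{s,t}(G_t)/\eta_t(G_t).
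\]
By Step 1, $\psi_{s,s+m}(x)$ converges as $m\to\infty$, uniformly in $(s,x)$. The limit $\psi_s$ satisfies $\eta_s(\psi_s)=1$ and $0\leq\psi_s\leq\Lambda$ for a constant $\Lambda\geq1$. Put $D_t\coloneqq\{\psi_t\geq1/2\}$. From $1\leq1/2+\Lambda\eta_t(D_t)$ we get $\eta_t(D_t)\geq1/(2\Lambda)$.

Choose $\epsilon>0$ with $(1+2\Lambda)\epsilon\leq\frac12(\frac1{4\Lambda}-\epsilon)$. The kernel $\bar Q_t\coloneqq Q_{t,t+m}/\eta_tQ_{t,t+m}(1)$ satisfies $\bar Q_t(x,\Gamma)=\psi_{t,t+m}(x)\eta_{t+m}(\Gamma)+S_{t,t+m}(x,\Gamma)$. So, for $m$ large enough,
\[
|\bar Q_t(x,\Gamma)-\psi_t(x)\eta_{t+m}(\Gamma)|\leq\epsilon\qquad\text{for all }t,\ x,\ \Gamma .
\]
For $x\in\setX$ and $y\in D_t$, it follows that
\[
\bar Q_t(y,D_{t+m})\geq\tfrac1{4\Lambda}-\epsilon,\qquad
\psi_t(x)\leq2\Lambda\big(\bar Q_t(x,D_{t+m})+\epsilon\big),\qquad
\eta_{t+m}(\Gamma)\leq2\big(\bar Q_t(y,\Gamma)+\epsilon\big).
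\]
Therefore
\[
\bar Q_t(x,\Gamma)\leq(1+2\Lambda)\epsilon+2\Lambda\min\big\{\bar Q_t(x,D_{t+m}),\,\bar Q_t(y,\Gamma)\big\}.
\]
Multiplying by $\eta_tQ_{t,t+m}(1)$, which is at least $g_*^m$, we obtain (H) with $\theta=1/2$ and $K=2\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:ssm}}\label{app:ssm}

Let $\mathsf B_t(R)$ be the closed ball with centre $x_t$ and radius $R$. By (P) and (O), on $\mathsf B_t(R_1)\times\mathsf B_{t+1}(R_2)$ the density of $Q_{t+1}$ is at least
\[
c(R_1,R_2)\coloneqq\underline\zeta\big(\Xi(R_1)\big)\,\underline\zeta\big(\Xi(R_1)+R_2\big)>0 .
\]
Choose $R_0>0$ with $\eta_1(\mathsf B_1(R_0))>0$. Put $D_t\coloneqq\mathsf B_t(R_0)$, $\underline q\coloneqq c(R_0,R_0)\vol(D_1)$ and $m\coloneqq k+1$. Then $Q_{t+1}(y,D_{t+1})\geq\underline q$ for $y\in D_t$. This gives part a of (H), with $p_t\geq\underline q^m$.

Choose $R$ with $(m+1)\bar\zeta(R)\leq\underline q^m/2$. Let $R'$ be given by (R), and put $R''\coloneqq R+\Xi(R')$. For the Markov chain with kernels $M_{i+1}$ started from $X_t=x$,
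\[
Q_{t,t+m}(x,\Gamma)=\mathbb E\Big[\ind_\Gamma(X_{t+m})\prod_{t\leq i<t+m}G_i(X_i)\Big].
\]
The paths with $|y_i-H_i(X_i)|>R$ for some $t\leq i<t+m$ contribute at most $\bar\zeta(R)$. Those with $|X_{i+1}-F_{i+1}(X_i)|>R$ for some such $i$ contribute at most $m\bar\zeta(R)$. On all other paths, $X_{t+k}\in\mathsf B_{t+k}(R')$ by (R), and hence $X_{t+m}\in\mathsf B_{t+m}(R'')$. Put
\[
w\coloneqq Q_{t,t+k}\big(x,\mathsf B_{t+k}(R')\big),\qquad v\coloneqq\vol\big(\Gamma\cap\mathsf B_{t+m}(R'')\big).
\]
We have shown that $Q_{t,t+m}(x,\Gamma)\leq p_t/2+Lwv$. On the other hand, for $y\in D_t$,
\[
Q_{t,t+m}(x,D_{t+m})\geq c(R',R_0)\vol(D_1)\,w,\qquad Q_{t,t+m}(y,\Gamma)\geq\underline q^k\,c(R_0,R'')\,v .
\]
Since $w\leq1$ and $v\leq\vol(\mathsf B_1(R''))$, part b holds with $\theta=1/2$ and a finite $K$. \qed

\subsection{Proofs of the results in Section~\ref{sec:K}}

\subsubsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

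Let $R\coloneqq C_1\ell_\Delta$. Since $y_t$ and $a_t$ are bounded, we can choose $C_1$ so that, for all $t$ and $z$,
\begin{equation}\label{eq:gausstail}
G_t(z)\leq\Delta\ \text{ if }|Az|_\infty>R,\qquad
M_{t+1}\big(z,\{z':|z'-Bz|_\infty>R\}\big)\leq\Delta,\qquad
\eta_1(\{|x|_\infty>R\})\leq\Delta .
\end{equation}
Put $n\coloneqq3^d$ and $J\coloneqq d(n+1)+1$. Let $\Lambda\geq2$ be a constant, depending only on $(A,B)$, that will be fixed below. Partition $\R$ into the following intervals:
\begin{itemize}
\item $[-R,R]$, of level $0$;
\item $\pm(R\Lambda^{j-1},R\Lambda^j]$, of level $j$, for $1\leq j\leq J$;
\item $\pm(R\Lambda^J,\infty)$, of level $J+1$.
\end{itemize}
A \emph{cell} is a product of $d$ such intervals, which we call its sides. There are $(2J+3)^d$ cells, whatever the value of $\Delta$. Write $\mathsf c\to\mathsf c'$ if there are $z\in\mathsf c$ and $z'\in\mathsf c'$ with $|Az|_\infty\leq R$ and $|z'-Bz|_\infty\leq R$.

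\medskip\noindent
\emph{Step 1: no path $\mathsf c_0\to\dots\to\mathsf c_n$ ends in an unbounded cell.}
The cells of such a path have $d(n+1)<J$ sides in total. So some level $j\in\{1,\dots,J\}$ is not used. For a cell $\mathsf c$ of the path, define $\sigma(\mathsf c)\in\{-1,0,1\}^d$ as follows. Its $i$-th entry is $0$ if the $i$-th side has level below $j$, and is the sign of that side otherwise.

Consider an edge $\mathsf c\to\mathsf c'$ of the path, with points $z$ and $z'$ as in the definition. Let $I$ and $I'$ be the sets of zero entries of $\sigma(\mathsf c)$ and $\sigma(\mathsf c')$. The linear map $\Theta v\coloneqq(Av,v^I,(Bv)^{I'})$ satisfies $|\Theta z|_\infty\leq2R\Lambda^{j-1}$. Let $v$ be the orthogonal projection of $z$ on $\ker\Theta$. There are only finitely many possible maps $\Theta$, so
\[
|v-z|_\infty\vee|Bv-z'|_\infty\leq C_2R\Lambda^{j-1},
\]
with $C_2$ depending only on $(A,B)$. We now fix $\Lambda\geq C_2$, large enough that also $|Bx|_\infty\leq(\Lambda-1)|x|_\infty$ for all $x$. The coordinates of $z$ outside $I$, and those of $z'$ outside $I'$, exceed $R\Lambda^j$ in modulus. Hence
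\[
v\in\ker A,\qquad\sgn(v)=\sigma(\mathsf c),\qquad\sgn(Bv)=\sigma(\mathsf c').
\]

Let $v_i$ be the vector obtained in this way from the edge $\mathsf c_i\to\mathsf c_{i+1}$. Suppose that $\mathsf c_n$ is unbounded. Then $\sigma(\mathsf c_n)\neq0$, and backward induction shows that every $v_i$ is non-zero. Since there are only $n$ sign vectors, $\sigma(\mathsf c_i)=\sigma(\mathsf c_{i'})$ for some $i<i'\leq n$. Repeating $v_i,\dots,v_{i'-1}$ periodically contradicts sign-reconstructibility.

\medskip\noindent
\emph{Step 2: propagation of mass.}
If $z\in\mathsf c$ and $\mathsf c\not\to\mathsf c'$, then $Q_{t+1}(z,\mathsf c')\leq\Delta$ by \eqref{eq:gausstail}. Using \eqref{eq:reg} and \eqref{eq:box}, we get for $t<s$
\[
\bar\mu_{t+1}(\mathsf c')\leq\frac1{\alpha g}\Big(\Delta+\sum_{\mathsf c\to\mathsf c'}\mu_t(\mathsf c)\Big)\leq C\Delta+C\sum_{\mathsf c\to\mathsf c'}\bar\mu_t(\mathsf c).
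\]
Let $\mathsf c'$ be unbounded, and iterate this inequality $k\coloneqq\min\{n,s-1\}$ times. This gives
\[
\bar\mu_s(\mathsf c')\leq C\Delta+C\sum_{\mathsf c_0\to\dots\to\mathsf c_k=\mathsf c'}\bar\mu_{s-k}(\mathsf c_0),
\]
where the number of terms is bounded by a constant. If $k=n$, the sum is empty by Step 1.

If $k<n$, then $\bar\mu_{s-k}=\eta_1$. By the choice of $\Lambda$, the largest level of a side increases by at most one along an edge. Since $k\leq J$, no path in the sum starts from the central cell $[-R,R]^d$. So each term is at most $\Delta$, by \eqref{eq:gausstail}.

In both cases $\bar\mu_s(\mathsf c')\leq C\Delta$, and then $\mu_s(\mathsf c')\leq C\Delta$ by \eqref{eq:box}. The unbounded cells cover $\{|x|_\infty>R\Lambda^J\}$, which proves the lemma. \qed

\subsubsection{Proof of Lemmas~\ref{lem:var} and~\ref{lem:attain}}\label{app:gauss}

\emph{Step 1: a Gaussian representation.}
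Fix $(n,j)$. We show that there are matrices $U$, $P$ and $\Sigma$, not depending on $s$, such that
\begin{equation}\label{eq:rep}
Q_{s,s+n}(x,\dd x')\,G_{s+n}(x')^j=\gamma_s(x)\,\mathcal N(Px+c_s,\Sigma)(\dd x'),\qquad
\gamma_s(x)=\bar\gamma_s\,e^{-\frac12(x-o_s)^\top U(x-o_s)} .
\end{equation}
Here $U$ is positive semidefinite, $\Sigma$ is positive definite, $\bar\gamma_s\in(0,1]$, and the vectors $c_s$ and $o_s$ are bounded in $s$. Moreover
\begin{equation}\label{eq:ker}
\ker U=\mathsf N_{n+j},\qquad Px=B^nx\quad\text{for }x\in\mathsf N_{n+j}.
\end{equation}

To see this, consider the quadratic form
\[
\mathcal Q(z_0,\dots,z_n)\coloneqq\sum_{0\leq i<n+j}|\Sigma_G^{-1/2}Az_i|^2+\sum_{0\leq i<n}|\Sigma_M^{-1/2}(z_{i+1}-Bz_i)|^2 .
\]
The left-hand side of \eqref{eq:rep} is obtained by integrating $\exp(-\mathcal Q/2+\mathcal A_s)$ over $z_1,\dots,z_{n-1}$, with $z_0=x$ and $z_n=x'$. The function $\mathcal A_s$ is affine, with coefficients bounded in $s$. The form $\mathcal Q(0,\cdot)$ is positive definite, so we can complete the square in $(z_1,\dots,z_n)$. This gives \eqref{eq:rep}, where $x^\top Ux$ is the minimum of $\mathcal Q(x,\cdot)$ and $Px$ is the last component of the minimizer. The linear part of $\log\gamma_s$ vanishes on $\ker U$ because $\gamma_s\leq1$, which justifies the stated form of $\gamma_s$. Finally, the minimum is zero exactly when $x\in\mathsf N_{n+j}$, and the minimizer is then $z_i=B^ix$. This proves \eqref{eq:ker}.

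Let $\mathsf F_I$ be the distribution function of the marginal of $\mathcal N(0,\Sigma)$ on the coordinates in $I$, with $\mathsf F_\emptyset=1$. By \eqref{eq:rep} and \eqref{eq:ker},
\begin{equation}\label{eq:phirep}
\varphi_{s,n,j,I,b}(x)=\gamma_s(x)\,\mathsf F_I\big(b-(Px+c_s)^I\big),\qquad W_{n,j,I}=\{x:Ux=0,\ (Px)^I=0\}.
\end{equation}

\emph{Step 2: proof of Lemma~\ref{lem:var}.}
We use the following observation. Let $\Theta$ be a linear map on $\R^d$ with kernel $W$, and let $u\subseteq[d]$ contain no index $i$ with $\be_i\in W$. Then, for $R\geq1$, uniformly in $z$ and $x^{-u}$,
\begin{equation}\label{eq:ridge}
\int_{[-R,R]^u}e^{-c|\Theta x-z|^2}\,\dd x^u\leq CR^{\dim(W\cap\R^u)}\leq CR^{\mathrm{ob}(W)} .
\end{equation}
For the first inequality, integrate first over the orthogonal complement of $W\cap\R^u$ in $\R^u$, on which $\Theta$ is injective. The second holds because $W\cap\R^u$ and $\mathrm{span}\{\be_i:\be_i\in W\}$ are subspaces of $W$ with trivial intersection.

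For $v\subseteq[d]$ we have $|\partial^v\gamma_s(x)|\leq Ce^{-c|Ux|^2}$, and $\partial^v\gamma_s=0$ if $U\be_i=0$ for some $i\in v$. Consider also a derivative of $\mathsf F_I(z)$, of order at most $d$, that involves exactly the coordinates in $I'\subseteq I$. It is an integral of a derivative of a Gaussian density over the remaining coordinates, so it is bounded by $Ce^{-c|z^{I'}|^2}$.

Let $\varphi$ be as in \eqref{eq:phirep}. By the Leibniz and chain rules, $\partial^u\varphi(x)$ is a sum, over $v\subseteq u$ and maps $\iota\colon u\setminus v\to I$, of the terms
\[
\partial^v\gamma_s(x)\,\prod_{i\in u\setminus v}\big(-P_{\iota(i),i}\big)\ \Big[\Big(\prod_{i\in u\setminus v}\partial_{\iota(i)}\Big)\mathsf F_I\Big]\big(b-(Px+c_s)^I\big).
\]
Let $I'$ be the range of $\iota$, and put $\Theta x\coloneqq(Ux,(Px)^{I'})$. The kernel of $\Theta$ is $W_{n,j,I'}$. The term vanishes unless $\Theta\be_i\neq0$ for all $i\in u$, and it is bounded by $Ce^{-c|\Theta x-z|^2}$ for some $z$. So \eqref{eq:ridge} gives $V_R(\varphi)\leq CR^\kappa$.

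For $\varphi=Q_{s,s+d}(\psi)$, use \eqref{eq:rep} with $(n,j)=(d,0)$. Then $\varphi(x)=\gamma_s(x)\,\mathcal N(Px+c_s,\Sigma)(\psi)$. The derivatives of order at most $d$ of the second factor are bounded by $C\|\psi\|_\infty$, so $|\partial^u\varphi(x)|\leq C\|\psi\|_\infty e^{-c|Ux|^2}$. By \eqref{eq:nil} and \eqref{eq:ker}, $P$ vanishes on $\ker U=\mathsf N_d=W_{d,0,\emptyset}$. So $\varphi$ is invariant under translation by $\mathsf N_d$, and $\partial^u\varphi=0$ if $\be_i\in\mathsf N_d$ for some $i\in u$. For the other sets $u$, apply \eqref{eq:ridge} with $\Theta=U$.

\medskip\noindent
\emph{Step 3: proof of Lemma~\ref{lem:attain}.}
Choose $W=W_{n,j,I}$ with $\mathrm{ob}(W)=\kappa$, and put $u\coloneqq\{i:\be_i\notin W\}$. Then $W=(W\cap\R^u)\oplus\R^{[d]\setminus u}$. So $\dim(W\cap\R^u)=\kappa$, and $u$ is not empty. By \eqref{eq:phirep}, the functions $\varphi_b\coloneqq\varphi_{1,n,j,I,b}$ are invariant under translation by $W$.

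We first find $b$ with $\partial^u\varphi_b\not\equiv0$. Differentiating $\varphi_b(x)$ once in each coordinate of $b$ replaces $\mathsf F_I$ by a Gaussian density. The result is the exponential of $-x^\top U'x/2$ plus an affine function of $x$, where $U'$ is positive semidefinite with kernel $W$. Applying $\partial^u$ multiplies this exponential by a polynomial whose part of degree $|u|$ is $\prod_{i\in u}(-U'x)_i$. This product is not the zero polynomial, because $U'$ is symmetric and $U'\be_i\neq0$ for $i\in u$. So a suitable $b$ exists, and we set $\varphi\coloneqq\varphi_b$.

Choose a cube of side at most one on which $\partial^u\varphi$ does not vanish. Let $\chi(x)=\prod_i\chi_i(x_i)$ be a non-zero smooth function supported in this cube, with $0\leq\chi_i\leq1$. For $R\geq1$, choose $k\geq cR^\kappa$ points $w_1,\dots,w_k\in W\cap\R^u$ with $|w_l|\leq R$ and $|w_l-w_{l'}|_\infty\geq2$ for $l\neq l'$. Define
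\[
\xi(\dd x)\coloneqq\Delta\sum_{l=1}^k\partial^u\chi(x-w_l)\,\dd x .
\]
Since $u\neq\emptyset$, we have $\xi(1)=0$. Moreover
\[
\xi\big((-\infty,z]\big)=\Delta\sum_{l=1}^k\ \prod_{i\in u}\chi_i(z_i-w_{l,i})\prod_{i\notin u}\int_{-\infty}^{z_i}\chi_i .
\]
At most one term of this sum is non-zero, so $\|\xi\|_\Kol\leq\Delta$. Integration by parts and the invariance of $\varphi$ under $W$ give
\[
|\xi(\varphi)|=k\Delta\,\Big|\int\chi\,\partial^u\varphi\Big|\geq c\,\Delta R^\kappa .
\]

The density of $\xi$ is bounded by $C\Delta$. On its support, the density of $\eta_1$ is at least $c\,e^{-C_3R^2}$ for some constant $C_3$. Take $R\coloneqq\ell_\Delta/\sqrt{2C_3}$, so that this lower bound equals $c(\Delta/e)^{1/2}$. For small $\Delta$ we then have $R\geq1$ and $\eta_1+\xi\geq0$. The measure $\mu_1\coloneqq\eta_1+\xi$ has the required properties. \qed

\end{document}
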